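\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On Nash Equilibria When Vectorial Payoffs Are Averaged\\ Over Finitely Many Independent Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-objective normal-form game, a player applies a utility function either to the payoff vector of one play (ESR) or to the average over infinitely many plays (SER). Nash equilibria always exist under ESR, and they exist under SER for continuous quasiconcave utility functions. We ask what happens in between, when the same mixed strategies are executed independently $k$ times and utility is derived from the average of the $k$ payoff vectors. For two or more players with non-constant continuous utility functions on open convex domains, we determine exactly which utility functions guarantee an equilibrium in every game. The answer is the same for all finite $k\geq 2$: the kernel $u((x+y)/2)$ must be conditionally negative definite or, after subtracting a constant, be positive with exactly one positive eigenvalue. An equilibrium guarantee for two plays therefore forces $u$ to be real analytic. On $\R^d$, the only such functions are, up to an additive constant, exponentials of affine functions and negatives of cumulant generating functions of infinitely divisible distributions. This excludes every Lipschitz utility function that is not affine. Finally, for every real analytic quasiconcave utility function outside the class, we construct a single two-player game that has equilibria under both ESR and SER, but has none for any finite $k\geq 2$.
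\end{abstract}

\noindent\textbf{Keywords:} Game theory, Nash equilibria, Multi-objective, Finite trials

\section{Introduction}
\label{sec:introduction}
Many strategic decisions affect several objectives at once. Multi-Objective Normal-Form Games (MONFGs) model this by giving each player a vector of payoffs \cite{blackwell,shapley}. In the utility-based approach, each player also has a utility function that turns such vectors into numbers. Under the Expected Scalarised Returns (ESR) criterion, the player maximises the expected utility of the payoff vector. Under the Scalarised Expected Returns (SER) criterion, the player maximises the utility of the expected payoff vector \cite{roijers,radulescu}.

R\"opke et al.\ \cite{ropke} compare the Nash equilibria of the two criteria. Under ESR, existence follows from Nash's theorem \cite{nash}. Under SER, they prove existence for continuous quasiconcave utility functions. They also study blended settings, in which the criterion varies between players, and they explain this variation by how often a player takes part. An occasional visitor to a gym cares about a single workout, whereas an athlete cares about the average over a training schedule. However, SER describes an infinitely long schedule. An athlete who assesses each week of training averages over seven plays, and follows neither criterion.

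We study the criteria that lie between ESR and SER. A player with \emph{horizon} $k$ maximises the expected utility of the average payoff vector over $k$ independent executions of a joint strategy. This is the finite-trials objective of convex reinforcement learning \cite{mutti,zamboni}. It equals ESR for $k=1$ and tends to SER as $k\to\infty$. Our question is which utility functions guarantee a Nash equilibrium at horizon $k$. Since concavity suffices at both ends, one might expect it to suffice in between, or expect the class of suitable functions to grow with $k$. Both expectations turn out to be false.

Throughout, utility functions are continuous and have open convex domains, and players use the same mixed strategy in every play. Our contributions are as follows:
\begin{enumerate}
\item We define a class of \emph{admissible} utility functions and prove that it guarantees a Nash equilibrium for every blend of horizons (Theorem~\ref{th:existence}).
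\item We prove the converse. For two or more players with non-constant utility functions and finite horizons, every game has a Nash equilibrium if and only if each player with horizon at least two has an admissible utility function (Theorem~\ref{th:main}). We assume no differentiability or monotonicity, and real analyticity is a consequence.
\item We show that for a real analytic utility function that is not admissible, one two-player game has no equilibrium at any finite horizon $k\geq2$ (Theorem~\ref{th:all-horizons}).
\item We describe the admissible functions explicitly on $\R^d$ and on the positive orthant (Theorem~\ref{th:explicit}). On the orthant, a non-decreasing function of at most polynomial growth is admissible exactly when its derivatives of all orders exist and alternate in sign (Corollary~\ref{co:orthant}). Sums of logarithms are admissible. The product, the geometric mean and the minimum of two objectives are not.
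\end{enumerate}

\section{Background}
\label{sec:background}
This section defines the games, the optimisation criteria and the admissible utility functions. It ends with the published results on which our proofs rely.

\subsection{Multi-Objective Normal-Form Games}
Each player $i$ has a non-empty open convex set $D_i\subseteq\R^d$ of possible payoff vectors and a continuous utility function $u_i:D_i\to\R$. Taking $D_i=\R^d$ gives the setting of \cite{ropke}. Smaller domains allow for utility functions such as logarithms. We drop the index $i$ when discussing one player.

\begin{definition}[Multi-objective normal-form game]
An MONFG consists of a finite set $N$ of players and, for each $i\in N$, a finite non-empty set of actions $A_i$ and a payoff function $\bm p_i:\prod_{j\in N}A_j\to D_i$.
\end{definition}

For $X\subseteq\R^d$, let $M(X)$ be the vector space of finitely supported signed measures on $X$, and let $\delta_x$ be the unit mass at $x$. The \emph{mass} of $\nu\in M(X)$ is $\sum_x\nu(x)$. We write $M_0(X)$ for the measures of mass zero and $\Delta(X)$ for the probability measures in $M(X)$, which we call \emph{lotteries}. A profile $s$ of mixed strategies gives player $i$ a lottery $\mu_i(s)\in\Delta(D_i)$ over payoff vectors. This lottery is affine in each player's strategy.

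\subsection{Optimisation Criteria}
\begin{definition}[Horizon]
A player with utility function $u$ and horizon $k\in\{1,2,\dots\}\cup\{\infty\}$ values a lottery $\mu$ at
\[
U_k(\mu)=\sum_{x_1,\dots,x_k}\mu(x_1)\cdots\mu(x_k)\,u\Big(\frac{x_1+\dots+x_k}{k}\Big)\quad(k<\infty),\qquad U_\infty(\mu)=u\Big(\sum_x\mu(x)\,x\Big).
\]
\end{definition}

\begin{definition}[Nash equilibrium]
Let each player $i$ have a horizon $k_i$. A profile $s$ is a Nash equilibrium if no player $i$ has a mixed strategy $s_i'$ such that they value $\mu_i(s_i',s_{-i})$ strictly above $\mu_i(s)$.
\end{definition}

The blended settings of \cite{ropke} are those with all horizons in $\{1,\infty\}$. As under SER, a player selects one mixed strategy and executes it independently in each play. The next example shows that a finite horizon can behave unlike either extreme.

\begin{example}
\label{ex:product}
Consider the game in Figure~\ref{fig:example}. Player 1 has the utility function $u_1(x)=x_1x_2$ of the athlete in \cite{ropke}. Player 2 has the linear utility function $u_2(x)=x_1+x_2$, so their horizon is irrelevant.

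\begin{figure}[h]
\centering
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$A$}&\multicolumn{1}{c}{$B$}\\\cline{2-3}
$A$&$(3,3);(0,0)$&$(1,1);(1,1)$\\\cline{2-3}
$B$&$(2,2);(1,1)$&$(2,2);(0,0)$\\\cline{2-3}
\end{tabular}
\caption{A game with equilibria under ESR and SER, and at no horizon in between.}
\label{fig:example}
\end{figure}

Let $s$ and $t$ be the probabilities with which players 1 and 2 play $A$. The value for player 1 is
\[
\Big(1-\frac1k\Big)\big(2+s(2t-1)\big)^2+\frac1k\big(4+s(8t-3)\big).
\]
Hence $(s,t)=(\frac12,\frac38)$ is an equilibrium for $k=1$, and $(\frac12,\frac12)$ is one for $k=\infty$. For $2\leq k<\infty$, the value is strictly convex in $s$ if $t\neq\frac12$, and strictly increasing in $s$ if $t=\frac12$. Player 1 would therefore play a pure strategy in any equilibrium. Player 2 replies with the other action, after which player 1 prefers to switch. No equilibrium exists.
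\end{example}

For finite $X\subset D$ and $2\le k<\infty$, the function $U_k$ is a polynomial on $M(X)$. If $Y_2,\dots,Y_k$ are independent draws from a lottery $\mu$, its first two derivatives at $\mu$ are
\begin{align}
U_k'(\mu)[\nu]&=k\,\E\sum_x\nu(x)\,u\Big(\frac{x+Y_2+\dots+Y_k}{k}\Big),\label{eq:first}\\
U_k''(\mu)[\nu,\nu']&=k(k-1)\,\E\sum_{x,y}\nu(x)\nu'(y)\,u\Big(\frac{x+y+Y_3+\dots+Y_k}{k}\Big).\label{eq:second}
\end{align}

\subsection{Admissible Utility Functions}
A \emph{kernel} is a symmetric function $K:D\times D\to\R$. We extend it to $M(D)$ by $K(\nu,\nu')=\sum_{x,y}\nu(x)\nu'(y)K(x,y)$, and call it \emph{positive semidefinite} if $K(\nu,\nu)\geq0$ for all $\nu$. Every function $f$ on $D$ has a midpoint kernel
\[
K_f(x,y)=f\Big(\frac{x+y}{2}\Big).
\]

\begin{definition}[Admissible function]
\label{def:admissible}
A continuous function $f$ on an open convex set $D$ is
\begin{itemize}
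\item \emph{negative definite} if $K_f(\nu,\nu)\leq0$ for all $\nu\in M_0(D)$;
\item \emph{Lorentzian} if $f>0$ and the matrix $(K_f(x,y))_{x,y\in X}$ has exactly one positive eigenvalue for each finite non-empty $X\subset D$;
\item \emph{admissible} if it is negative definite or if $f-c$ is Lorentzian for some $c\in\R$.
\end{itemize}
\end{definition}

For instance, affine functions, concave quadratics and $-e^{\theta\cdot x}$ are negative definite. The function $e^{\theta\cdot x}$ is Lorentzian, and so is $\cos x$ on $(-\frac\pi2,\frac\pi2)$.

We often use the following observation. Let $K$ be a symmetric bilinear form that is not positive definite on any two-dimensional subspace. Then
\begin{equation}
\label{eq:orthogonal}
K(\pi,\pi)>0\ \text{ and }\ K(\nu,\pi)=0\quad\Longrightarrow\quad K(\nu,\nu)\leq0.
\end{equation}
The hypothesis on $K$ holds whenever $K(\nu,\nu)\leq 0$ on the null space of some linear functional. For positive $f$, it holds for $K_f$ exactly when $f$ is Lorentzian. In that case, taking $\pi=\delta_y$ and $\nu=f(y)\delta_x-K_f(x,y)\delta_y$ gives $f(\frac{x+y}2)^2\geq f(x)f(y)$, so Lorentzian functions are log-concave. Negative definite functions are concave, as we see from $\nu=\delta_x-\delta_y$.

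\subsection{Known Results}
A \emph{Laplace transform} on $D$ is a finite function $x\mapsto\int e^{\theta\cdot x}\rho(d\theta)$, where $\rho$ is a positive measure on $\R^d$. Such a function is real analytic. We use five known results.
\begin{itemize}
\item[(R1)] A game with non-empty compact convex Euclidean strategy sets has a pure equilibrium if each payoff is continuous in the profile and quasiconcave in the player's own strategy \cite[Theorem 1.2]{fudenberg}.
\item[(R2)] A continuous function $u$ is negative definite if and only if $K_{e^{-tu}}$ is positive semidefinite for all $t>0$. This is Schoenberg's theorem \cite[Chapter 3, Theorem 2.2]{bcr}.
\item[(R3)] A continuous function $f$ on an open convex subset of $\R^d$ has a positive semidefinite kernel $K_f$ if and only if it is a Laplace transform \cite{widder,devinatz,shucker}.
\item[(R4)] Let $H$ be a homogeneous polynomial of degree $k\geq2$ in which every monomial of degree $k$ has a positive coefficient. If each partial derivative of order $k-2$ is a quadratic form with exactly one positive eigenvalue, then $H$ is log-concave on the non-negative orthant \cite[Lemma 2.1 and Theorem 3.2]{anari}; see also \cite{branden}.
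\item[(R5)] A smooth function $f$ on $(0,\infty)^d$ with $(-1)^{|\alpha|}\partial^\alpha f\geq0$ for all multi-indices $\alpha$ is a Laplace transform \cite[Chapter 4]{bochner}.
\end{itemize}

\section{Existence of Nash Equilibria for Admissible Utility Functions}
\label{sec:existence}
We first show that admissibility is sufficient. As in \cite{ropke}, we regard mixed strategies as the pure strategies of a continuous game. What needs proof is quasiconcavity.

\begin{lemma}
\label{le:quasiconcave}
If $u$ is admissible, then $U_k$ is quasiconcave on $\Delta(D)$ for every horizon $k$.
\end{lemma}

\begin{proof}
For $k=1$ the function is affine. For $k=\infty$ the claim holds because $u$ is concave or $u-c$ is log-concave. Let $2\leq k<\infty$ and fix a finite set $X\subset D$. Given $x_3,\dots,x_k\in X$, the injective map $T(x)=(2x+x_3+\dots+x_k)/k$ takes $X$ into $D$, and
\begin{equation}
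\label{eq:rescale}
\frac{x+y+x_3+\dots+x_k}{k}=\frac{T(x)+T(y)}{2}.
\end{equation}
If $u$ is negative definite, \eqref{eq:second} and \eqref{eq:rescale} give $U_k''(\mu)[\nu,\nu]\leq0$ for all $\mu\in\Delta(X)$ and $\nu\in M_0(X)$. Thus $U_k$ is concave on $\Delta(X)$.

If $f=u-c$ is Lorentzian, let $H$ be the polynomial on $M(X)$ obtained by replacing $u$ with $f$ in the definition of $U_k$. All its coefficients are positive. By \eqref{eq:rescale}, its derivative with respect to $\mu(x_3),\dots,\mu(x_k)$ is the quadratic form with matrix $\frac{k!}{2}K_f(T(x),T(y))$, which has exactly one positive eigenvalue. By (R4), $H$ is log-concave. Since $U_k=H+c$ on $\Delta(X)$, the lemma follows.
\end{proof}

\begin{theorem}
\label{th:existence}
Consider an MONFG with continuous utility functions. Suppose that each player has horizon $1$, or has horizon $\infty$ and a quasiconcave utility function, or has any horizon and an admissible utility function. Then a Nash equilibrium exists.
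\end{theorem}

\begin{proof}
Each player's value is continuous in the strategy profile. In all three cases it is a quasiconcave function of $\mu_i(s)$, using Lemma~\ref{le:quasiconcave} in the last case. Since $\mu_i(s)$ is affine in $s_i$, we may apply (R1).
\end{proof}

\section{Local Properties of Admissible Utility Functions}
\label{sec:local}
For the converse, we must turn a failure of admissibility into a defect near one payoff vector, which a game can then exploit. This section provides the defect.

\subsection{A Tangent Condition}
\begin{definition}[Tangent condition]
Let $V\subseteq D$ be open and convex. The function $u$ satisfies the tangent condition on $V$ at $a\in V$ if, for all $\sigma\in M_0(V)$,
\[
K_u(\sigma,\delta_a)=0\quad\Longrightarrow\quad K_u(\sigma,\sigma)\leq0.
\]
\end{definition}

This is the second-order condition for quasiconcavity of $U_2$, imposed only at the sure payoff $a$. The next lemma shows that these conditions already give admissibility. It parallels the classical description of quasiconcave quadratic functions \cite{martos,ferland}.

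\begin{lemma}
\label{le:tangent}
Suppose that $u$ satisfies the tangent condition on $V$ at every point that does not maximise $u$ on $V$. Then $u$ is admissible on $V$.
\end{lemma}

\begin{proof}
Write $K=K_u$ and assume that $u$ is not negative definite on $V$. Fix $\pi\in M_0(V)$ with $K(\pi,\pi)=1$. As $u$ is not constant on $V$, non-maximisers exist. For each non-maximiser $a$, the tangent condition gives
\begin{equation}
\label{eq:nonzero}
K(\pi,\delta_a)\neq0.
\end{equation}
It also shows that \eqref{eq:orthogonal} applies to $K$ on $M_0(V)$. Hence $K(\nu,\nu)\leq0$ for each $\nu$ of mass zero in
\[
W=\{\nu\in M(V):K(\nu,\pi)=0\}.
\]
Let $c$ be the supremum of $K(\mu,\mu)$ over the signed measures $\mu\in W$ of mass one. Such measures exist, for example $\delta_a-K(\delta_a,\pi)\pi$.

We claim that $c\leq u(a)$ for each non-maximiser $a$. Let $\mu\in W$ have mass one. By \eqref{eq:nonzero}, we can choose $t$ so that $\sigma=\mu+t\pi-\delta_a\in M_0(V)$ satisfies $K(\sigma,\delta_a)=0$. Then
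\[
K(\mu,\mu)+t^2=K(\mu+t\pi,\mu+t\pi)=K(\delta_a+\sigma,\delta_a+\sigma)=u(a)+K(\sigma,\sigma)\leq u(a).
\]
Thus $c$ is finite, and $f=u-c$ is non-negative on all of $V$. If $\nu$ has mass $m$, then $K_f(\nu,\nu)=K(\nu,\nu)-cm^2$. It follows that $K_f(\nu,\nu)\leq0$ throughout $W$, so \eqref{eq:orthogonal} applies to $K_f$ on $M(V)$.

It remains to show that $f>0$. Let $x,y\in V$ with $f(x)>0$, and suppose that $f(\frac{x+y}2)=0$. Then $\delta_y$ lies in the $K_f$-orthogonal complement of $\delta_x$, on which $K_f$ is negative semidefinite by \eqref{eq:orthogonal}. This forces $f(y)=0$. By the Cauchy--Schwarz inequality, $\delta_y$ is orthogonal to this entire complement. It is also orthogonal to $\delta_x$, and hence to all of $M(V)$. In particular $K(\pi,\delta_y)=K_f(\pi,\delta_y)=0$, which contradicts \eqref{eq:nonzero} because $y$ is not a maximiser.

So $f(x)>0$ implies $f(\frac{x+y}2)>0$ for all $y\in V$. Some $x$ has $f(x)>0$, as $f$ is not constant. By iteration, $f$ is positive on $x+(1-2^{-\ell})(V-x)$ for every $\ell\geq1$. These sets cover the open set $V$, so $f$ is Lorentzian.
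\end{proof}

\subsection{Analyticity}
The next lemma uses the fact that the entrywise reciprocal of a positive symmetric matrix with one positive eigenvalue is positive semidefinite \cite{bapat}. We include its short proof, since we need an inequality from it in Section~\ref{sec:explicit}.

\begin{lemma}
\label{le:analytic}
Every admissible function is real analytic. Moreover, if $f$ is Lorentzian on $D$ and $b\pm2v\in D$, then
\begin{equation}
\label{eq:half}
f(b+v)f(b-v)>\tfrac12f(b)^2.
\end{equation}
\end{lemma}

\begin{proof}
If $u$ is negative definite, then $e^{-u}$ is a Laplace transform by (R2) and (R3), so $u$ is analytic. Now let $f$ be Lorentzian and fix $b\in D$. The measures $\eta_x=\delta_x/K_f(x,b)-\delta_b/f(b)$ are orthogonal to $\delta_b$. By \eqref{eq:orthogonal}, the kernel
\[
R(x,y)=-f(b)K_f(\eta_x,\eta_y)=1-\frac{f(b)K_f(x,y)}{K_f(x,b)K_f(y,b)}
\]
is positive semidefinite. As $R(x,x)<1$ for all $x$, we have $|R(x,y)|<1$. The inequality $R(b+2v,b-2v)>-1$ is \eqref{eq:half}. Furthermore,
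\[
K_{1/f}(x,y)=\frac{f(b)}{K_f(x,b)K_f(y,b)}\sum_{\ell\geq0}R(x,y)^\ell
\]
is positive semidefinite by the Schur product theorem. By (R3), $1/f$ is analytic, and so is $f$.
\end{proof}

For analytic functions, a failure of admissibility shows in finitely many derivatives at one point. To prove this, we use the known principle that positivity of an analytic kernel propagates; see for example \cite{neeb}.

A \emph{differential functional} on a set $S$ is a finite linear combination of maps $\varphi\mapsto\partial^\alpha\varphi(x)$ with $x\in S$. Elements of $M(S)$ are examples. For a smooth kernel $L$, we obtain $L(\eta,\eta')$ by applying $\eta$ in the first variable and $\eta'$ in the second. For a real polynomial $q$ in $d$ variables, $q(\partial)$ denotes $q(\partial_1,\dots,\partial_d)$.

\begin{lemma}
\label{le:propagation}
Let $L$ be a real analytic kernel on $D\times D$ and let $a\in D$. If $L(\eta,\eta)\geq0$ for all differential functionals $\eta$ on $\{a\}$, then $L$ is positive semidefinite.
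\end{lemma}

\begin{proof}
Let $C\subset D$ be any compact convex set containing $a$, and put $C_\tau=a+\tau(C-a)$ for $\tau\in[0,1]$. By compactness, there is $\varepsilon>0$ such that the Taylor series of $L$ about any point of $C\times C$ converges absolutely to $L$ within distance $\varepsilon$ in each argument. The same then holds for all derivatives of $L$.

Suppose that $L(\eta,\eta)\geq0$ for all differential functionals on $C_\tau$, and let $\tau<\tau'\le 1$ with $(\tau'-\tau)\operatorname{diam}C<\varepsilon$. Take a differential functional $\eta$ on $C_{\tau'}$. In each of its terms $\partial^\alpha\varphi(x)$, replace $\partial^\alpha\varphi$ by its Taylor polynomial of order $\ell$ about a point of $C_\tau$ at distance less than $\varepsilon$ from $x$. This gives differential functionals $\eta_\ell$ on $C_\tau$ with $L(\eta,\eta)=\lim_\ell L(\eta_\ell,\eta_\ell)\geq0$. Finitely many such steps lead from $C_0=\{a\}$ to $C_1=C$. Every finite subset of $D$ lies in some such $C$.
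\end{proof}

\begin{lemma}
\label{le:polynomial}
Let $u$ be real analytic and not admissible on $D$. Then there are a point $a\in D$ with $\nabla u(a)\neq0$ and a real polynomial $q$ such that
\[
q(0)=0,\qquad q(\partial)u(a)=0,\qquad q(\partial)^2u(a)>0.
\]
\end{lemma}

\begin{proof}
Write $K=K_u$. By Lemma~\ref{le:tangent}, there are $a\in D$ and $\sigma\in M_0(D)$ with $K(\sigma,\delta_a)=0$ and $K(\sigma,\sigma)>0$. Since $u$ is analytic and not constant, it is not constant on $(a+D)/2$. Hence $K(\sigma',\delta_a)\neq0$ for some $\sigma'\in M_0(D)$. By adding a small multiple of $\sigma'$ to $\sigma$, we see that the tangent condition fails at all points near $a$. The points where $\nabla u\neq0$ are dense, so we may assume that $\partial_ju(a)\neq0$ for some $j$.

For $x\in D$, define the differential functional
\[
\eta_x(\varphi)=\varphi(x)-\varphi(a)-\lambda(x)\,\partial_j\varphi(a),\qquad\lambda(x)=\frac{2\big(K(x,a)-u(a)\big)}{\partial_ju(a)}.
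\]
It vanishes on constants and on $K(\cdot,a)$. The kernel $L(x,y)=-K(\eta_x,\eta_y)$ is analytic. We have $\sum_x\sigma(x)=0$ and $\sum_x\sigma(x)\lambda(x)=0$, so $\sum_x\sigma(x)\eta_x=\sigma$ and $L(\sigma,\sigma)<0$. By Lemma~\ref{le:propagation}, some polynomial $p$ satisfies $p(\partial_x)p(\partial_y)L(a,a)<0$.

Applying $p(\partial_x)$ to $\eta_x$ at $x=a$ gives a functional of the form $\eta(\varphi)=r(\partial)\varphi(a)$, with $r$ a polynomial. It still vanishes on constants and on $K(\cdot,a)$, and $K(\eta,\eta)>0$. These are the three required properties of $q(\xi)=r(\xi/2)$.
\end{proof}

\section{Non-Existence for Inadmissible Utility Functions}
\label{sec:nonexistence}
We now construct games without equilibria. Payoffs in an MONFG are deterministic, so we cannot simply offer player 1 a choice between two lotteries on which quasiconcavity fails. The players must produce these lotteries themselves. We force them to do so with a game of hide and seek, in the spirit of the generalised matching pennies used in \cite{daskalakis}.

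In Sections~\ref{sec:gadget} and~\ref{sec:games}, player 1 has utility function $u$ on $D$. Player 2 has a fixed non-constant continuous utility function and a fixed finite horizon.

\subsection{A Game That Forces Full Support}
\label{sec:gadget}
We first show that any such opponent can be made to minimise the probability of a rare event.

\begin{lemma}
\label{le:opponent}
There are $b_0,b_1\in D_2$ and $\varepsilon_0>0$ with the following property. If $F(\varepsilon)$ is player 2's value of $(1-\varepsilon)\delta_{b_0}+\varepsilon\delta_{b_1}$, then $F(\varepsilon)>F(\varepsilon')$ whenever $0\leq\varepsilon\leq\varepsilon_0$ and $\varepsilon<\varepsilon'\leq1$.
\end{lemma}

\begin{proof}
Choose $b$ and $b_1$ with $u_2(b)>u_2(b_1)$. Let $b_0$ be the maximiser of $u_2$ on the segment $[b,b_1]$ that is closest to $b_1$. Then $u_2<u_2(b_0)$ on $(b_0,b_1]$. Consequently $F(\varepsilon)<F(0)$ for $\varepsilon>0$, and
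\[
F'(0)=k_2\big(u_2(b_0+(b_1-b_0)/k_2)-u_2(b_0)\big)<0.
\]
The polynomial $F$ is thus strictly decreasing on some interval $[0,\varepsilon_1]$ with $0<\varepsilon_1\le 1$. Take $\varepsilon_0\in(0,\varepsilon_1)$ with $F(\varepsilon_0)>\max_{[\varepsilon_1,1]}F$.
\end{proof}

Let $X\subset D$ be finite and let $a\in X$. Let $P$ be a non-empty set of pairs $(g,z)\in X\times X$ such that each point of $X\setminus\{a\}$ occurs in some pair. Let $m\geq1/\varepsilon_0$ be an integer.

We define a two-player game $G(X,a,P,m)$. It has $m$ \emph{blocks} for each pair in $P$. The actions of both players are the pairs $(\beta,j)$, where $\beta$ is a block and $j\in\{1,2,3\}$ is read modulo $3$. Player 1 chooses the row and player 2 the column. If they choose different blocks, they receive $a$ and $b_0$ respectively. If they choose the same block, the payoffs are those of Figure~\ref{fig:block}. We say that player 2 is \emph{caught} when they receive $b_1$.

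\begin{figure}[h]
\centering
\begin{tabular}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$1$}&\multicolumn{1}{c}{$2$}&\multicolumn{1}{c}{$3$}\\\cline{2-4}
$1$&$g;\ b_1$&$a;\ b_0$&$a;\ b_1$\\\cline{2-4}
$2$&$z;\ b_1$&$g;\ b_1$&$a;\ b_0$\\\cline{2-4}
$3$&$a;\ b_0$&$a;\ b_1$&$g;\ b_1$\\\cline{2-4}
\end{tabular}
\caption{A block for the pair $(g,z)$. Column $j$ is caught by rows $j$ and $j+1$.}
\label{fig:block}
\end{figure}

\begin{lemma}
\label{le:gadget}
Let $2\leq k<\infty$ and write $w_\mu(x)=U_k'(\mu)[\delta_x-\delta_a]$. Suppose that every $\mu\in\Delta(X)$ with $\mu(a)\geq1-1/m$ has the following two properties:
\begin{enumerate}
\item[(a)] $w_\mu(g)>\max\{0,w_\mu(z)\}$ for all $(g,z)\in P$;
\item[(b)] some $\nu\in M_0(X)$ satisfies $U_k'(\mu)[\nu]=0$ and $U_k''(\mu)[\nu,\nu]>0$.
\end{enumerate}
Then $G(X,a,P,m)$ has no Nash equilibrium when player 1 has horizon $k$.
\end{lemma}

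\begin{proof}
Suppose that $(s,t)$ is an equilibrium. Let $\mu_r$ be player 1's lottery when row $r$ is played against $t$, and let $\mu=\sum_rs_r\mu_r$.

\emph{Step 1: $\mu$ satisfies (a) and (b).} Column $(\beta,j)$ is caught with probability $c_{\beta,j}=s_{\beta,j}+s_{\beta,j+1}$. Let $c^*$ be the least of these numbers. Some block has probability at most $1/m$ under $s$, so $c^*\leq1/m\leq\varepsilon_0$. By Lemma~\ref{le:opponent},
\begin{equation}
\label{eq:minimiser}
t_r>0\quad\Longrightarrow\quad c_r=c^*.
\end{equation}
Player 1 receives $a$ whenever player 2 is not caught. Hence $\mu(a)\geq1-1/m$.

\emph{Step 2: $s_r>0$ implies $t_r>0$.} In a block $\beta$ for $(g,z)$ we have
\begin{equation}
\label{eq:rows}
\begin{aligned}
\mu_{\beta,j}-\delta_a&=t_{\beta,j}(\delta_g-\delta_a)\qquad(j=1,3),\\
\mu_{\beta,2}-\delta_a&=t_{\beta,2}(\delta_g-\delta_a)+t_{\beta,1}(\delta_z-\delta_a).
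\end{aligned}
\end{equation}
Let $W_r=U_k'(\mu)[\mu_r-\delta_a]$ and $W^*=\max_rW_r$. The first-order condition for player 1 says that $W_r=W^*$ whenever $s_r>0$. Take a block that $t$ uses, and the least $j\in\{1,2,3\}$ with $t_{\beta,j}>0$. Then $W_{\beta,j}=t_{\beta,j}w_\mu(g)>0$, so $W^*>0$.

Now suppose that $t_r=0$. By \eqref{eq:rows}, either $W_r=0$, or $r=(\beta,2)$ and $t_{\beta,1}>0$. In the second case, $W_r=t_{\beta,1}w_\mu(z)<W_{\beta,1}$ by (a). In both cases $W_r<W^*$, so $s_r=0$.

\emph{Step 3: both strategies have full support.} For any $r$ with $s_r>0$, Step 2 and \eqref{eq:minimiser} give $c^*=c_r\geq s_r>0$. Suppose that $s_{\beta,j}=0$. Then $s_{\beta,j+1}=c_{\beta,j}\geq c^*$ and $s_{\beta,j+2}=c_{\beta,j+2}\geq c^*$, so $c_{\beta,j+1}\geq2c^*$. But $s_{\beta,j+1}>0$ requires $c_{\beta,j+1}=c^*$. Thus $s$ has full support, and by Step 2 so does $t$.

\emph{Step 4: player 1 can improve.} By Step 3 and \eqref{eq:rows}, the measures $\mu_r-\delta_a$ span $M_0(X)$. Write the measure from (b) as $\nu=\sum_r\lambda_r(\mu_r-\delta_a)$. All $W_r$ equal $W^*$, so
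\[
0=U_k'(\mu)[\nu]=W^*\sum_r\lambda_r.
\]
Hence $\sum_r\lambda_r=0$. For small $\varepsilon>0$, the vector $s+\varepsilon\lambda$ is therefore a mixed strategy, and it yields the lottery $\mu+\varepsilon\nu$. By (b), $U_k(\mu+\varepsilon\nu)>U_k(\mu)$ for small $\varepsilon$. This is a contradiction.
\end{proof}

In words, player 2 can almost always hide, which keeps player 1's lottery close to the sure payoff $a$. The cycle of length three makes player 1 use every row. Player 1 can then move in any direction that is neutral to first order, including one in which $U_k$ curves upwards.

\subsection{Games Without Equilibria}
\label{sec:games}
We apply Lemma~\ref{le:gadget} twice. The first application covers utility functions that are not analytic.

\begin{lemma}
\label{le:nonanalytic}
Let $u$ be continuous but not real analytic, and let $2\leq k<\infty$. Then some two-player MONFG has no Nash equilibrium when player 1 has horizon $k$.
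\end{lemma}

\begin{proof}
Choose a point of $D$ in no neighbourhood of which $u$ is analytic. Let $V$ be an open ball around it, so small that $a+k(x-a)\in D$ for all $a,x\in V$. By Lemma~\ref{le:analytic}, $u$ is not admissible on $V$. Lemma~\ref{le:tangent} then gives $a,y\in V$ and $\sigma\in M_0(V)$ with
\[
u(y)>u(a),\qquad K_u(\sigma,\delta_a)=0,\qquad K_u(\sigma,\sigma)>0.
\]
Let $\nu_0\in M_0(D)$ be the image of $\sigma$ under $x\mapsto a+\frac k2(x-a)$, and put $g^*=a+k(y-a)$. Let $X$ consist of $a$, $g^*$ and the support of $\nu_0$. At $\mu=\delta_a$, equations \eqref{eq:first} and \eqref{eq:second} give
\begin{gather*}
w_{\delta_a}(g^*)=k\big(u(y)-u(a)\big)>0,\qquad U_k'(\delta_a)[\nu_0]=kK_u(\sigma,\delta_a)=0,\\
U_k''(\delta_a)[\nu_0,\nu_0]=k(k-1)K_u(\sigma,\sigma)>0.
\end{gather*}
For each $x\in X\setminus\{a\}$, put $(x,a)$ in $P$ if $w_{\delta_a}(x)>0$, and put $(g^*,x)$ in $P$ otherwise. Property (a) holds at $\delta_a$, and hence for all $\mu$ near $\delta_a$. For such $\mu$, let
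\[
\nu=\nu_0-\frac{U_k'(\mu)[\nu_0]}{w_\mu(g^*)}\,(\delta_{g^*}-\delta_a).
\]
Then $U_k'(\mu)[\nu]=0$, and $\nu\to\nu_0$ as $\mu\to\delta_a$. So (b) also holds near $\delta_a$, and Lemma~\ref{le:gadget} applies for large $m$.
\end{proof}

For analytic utility functions we obtain more, because the game can be chosen independently of $k$.

\begin{theorem}
\label{th:all-horizons}
Let player 1 have a real analytic utility function that is not admissible. Let player 2 have a non-constant continuous utility function and a fixed finite horizon. Then there is a single two-player MONFG that has no Nash equilibrium for any finite horizon $k\geq2$ of player 1.
\end{theorem}

\begin{proof}
Take $a$ and $q$ from Lemma~\ref{le:polynomial}, and $j$ with $\partial_ju(a)\neq0$. Let $\ell\geq1$ be the degree of $q$. Put $\Gamma=\{-\ell,\dots,\ell\}^d$ and $X=a+h\Gamma$, where $h>0$ is so small that the convex hull $C$ of $X$ lies in $D$.

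Let $\nabla_h$ be the vector of difference operators whose $i$-th component sends $\varphi$ to $(\varphi(\cdot+he_i)-\varphi)/h$. For a polynomial $p$ of degree at most $\ell$, define $\nu_p\in M(X)$ by
\[
\sum_x\nu_p(x)\varphi(x)=p(k\nabla_h)\varphi(a).
\]
Its mass is $p(0)$. Let $\mu\in\Delta(X)$ be arbitrary, and put $Z_1=(a+Y_2+\dots+Y_k)/k$ and $Z_2=(2a+Y_3+\dots+Y_k)/k$. Equations \eqref{eq:first} and \eqref{eq:second} give the equalities in
\begin{align*}
\frac{w_\mu(a+h\gamma)}{h}&=\E\,\frac{u(Z_1+h\gamma/k)-u(Z_1)}{h/k}&&\longrightarrow\ \nabla u(a)\cdot\gamma,\\
\frac{U_k'(\mu)[\nu_p]}{k}&=\E\,p(\nabla_{h/k})u(Z_1)&&\longrightarrow\ p(\partial)u(a),\\
\frac{U_k''(\mu)[\nu_p,\nu_r]}{k(k-1)}&=\E\,(pr)(\nabla_{h/k})u(Z_2)&&\longrightarrow\ (pr)(\partial)u(a).
\end{align*}
Here $\gamma\in\Gamma$ and the polynomials $p$ and $r$ are fixed, and the limits are taken as $h\to0$. To justify them, note that every argument of $u$ is an average of points of $X$. Each iterated difference quotient is therefore an average of the corresponding derivative of $u$ over points of $C$. Since $C$ shrinks to $a$, the limits hold \emph{uniformly in $k\geq2$ and in $\mu\in\Delta(X)$}.

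Choose $\gamma^*=\pm e_j$ with $\nabla u(a)\cdot\gamma^*>0$. For each $\gamma\in\Gamma\setminus\{0\}$, put $(a+h\gamma,a)$ in $P$ if $\nabla u(a)\cdot\gamma>0$, and put $(a+h\gamma^*,a+h\gamma)$ in $P$ otherwise. By the first limit, property (a) holds for all $k$ and $\mu$ once $h$ is small.

For property (b), let $r(\xi)=\xi_j$ and set
\[
\nu=\nu_q-\tau\nu_r,\qquad\tau=\frac{U_k'(\mu)[\nu_q]}{U_k'(\mu)[\nu_r]}.
\]
By the second limit, $\tau$ is well defined for small $h$ and tends uniformly to zero. The measure $\nu$ has mass zero and satisfies $U_k'(\mu)[\nu]=0$. By the third limit, $U_k''(\mu)[\nu,\nu]/(k(k-1))$ tends uniformly to $q(\partial)^2u(a)>0$.

Fix a sufficiently small $h$ and any integer $m\geq1/\varepsilon_0$. The game $G(X,a,P,m)$ does not depend on $k$, and Lemma~\ref{le:gadget} applies to it for every finite $k\geq2$.
\end{proof}

It follows that the behaviour in Example~\ref{ex:product} also occurs under the hypothesis of the existence theorem in \cite{ropke}.

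\begin{corollary}
\label{co:gap}
Let $u$ be real analytic and quasiconcave, but not admissible. Against an opponent with a non-constant linear utility function, some game has Nash equilibria under both ESR and SER, but has none at any finite horizon $k\geq2$.
\end{corollary}

\begin{proof}
All horizons are equivalent for the opponent. Apply Theorem~\ref{th:existence} to the game of Theorem~\ref{th:all-horizons}.
\end{proof}

\subsection{The Characterisation}
We can now state our main result.

\begin{theorem}
\label{th:main}
Fix two or more players. Let each player $i$ have a finite horizon $k_i$ and a non-constant continuous utility function $u_i$ on an open convex domain. The following are equivalent:
\begin{enumerate}
\item Every MONFG between these players has a Nash equilibrium.
\item The function $u_i$ is admissible for each player with $k_i\geq2$.
\end{enumerate}
When they hold, $u_i$ is real analytic for each player with $k_i\geq2$.
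\end{theorem}

\begin{proof}
Theorem~\ref{th:existence} shows that the second statement implies the first. Conversely, suppose after relabelling that $k_1\geq2$ and that $u_1$ is not admissible. Depending on whether $u_1$ is analytic, Theorem~\ref{th:all-horizons} or Lemma~\ref{le:nonanalytic} gives a game between players 1 and 2 without an equilibrium. Give every other player one action and a constant payoff. The last claim is Lemma~\ref{le:analytic}.
\end{proof}

The second condition does not distinguish between horizons $2$, $3$ and $1000$. Together with Theorem~\ref{th:existence}, this shows that non-constant utility functions which guarantee an equilibrium when everybody averages over two plays do so for every blend of horizons, including SER.

\section{Implications for Common Utility Functions}
\label{sec:explicit}
We now make admissibility explicit. Recall that a random vector is \emph{infinitely divisible} if, for every $\ell$, it has the distribution of a sum of $\ell$ independent and identically distributed vectors. Part 1 of the next theorem is a standard consequence of (R2) and (R3).

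\begin{theorem}
\label{th:explicit}
Let $D$ be open and convex, and let $a\in D$.
\begin{enumerate}
\item A function $u$ on $D$ is negative definite if and only if $u(x)=u(a)-\log\E e^{Z\cdot(x-a)}$ on $D$ for an infinitely divisible random vector $Z$.
\item If $D=(0,\infty)^d$, a function $f$ is Lorentzian if and only if $f(x)=e^{\theta\cdot x}f_0(x)$ with $\theta\in\R^d$ and $f_0$ positive and negative definite.
\item If $D=\R^d$, a function $u$ is admissible if and only if
\[
u(x)=c-\log\E e^{Z\cdot x}\qquad\text{or}\qquad u(x)=c+c'e^{\theta\cdot x},
\]
where $c\in\R$, $c'>0$, $\theta\in\R^d$, and $Z$ is infinitely divisible with all exponential moments finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be negative definite. By (R2) and (R3), $e^{-(u-u(a))/\ell}$ is a Laplace transform for every $\ell\geq1$. It equals one at $a$, so it can be written as $\E e^{Z_\ell\cdot(x-a)}$. A moment generating function that is finite near zero determines the distribution. Hence $Z_1$ is distributed as a sum of $\ell$ independent copies of $Z_\ell$. Conversely, if $u$ has the form in part 1, then each $e^{-u/\ell}$ is a Laplace transform. The functions $\ell(1-e^{-u/\ell})$ are then negative definite, and so is their limit $u$.

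Multiplying a function by $e^{\theta\cdot x}$ multiplies its midpoint kernel by $e^{\theta\cdot x/2}e^{\theta\cdot y/2}$, which preserves the Lorentzian property. A positive negative definite function is Lorentzian. This gives one direction of part 2.

For the other direction, let $D$ be $(0,\infty)^d$ or $\R^d$, and let $f$ be Lorentzian. Then $\psi=\log f$ is smooth and concave. For $t>0$, put $b_t=(t,\dots,t)$ and
\[
\psi_t(v)=\psi(b_t+v)-\psi(b_t)-\nabla\psi(b_t)\cdot v\leq0.
\]
If $\|v\|_\infty<t/2$, then \eqref{eq:half} gives $\psi_t(v)+\psi_t(-v)>-\log2$, and so $-1<\psi_t(v)\leq0$. Comparing $\psi_t$ at $v$ and $v\pm\frac t5e_j$ and using concavity, we find
\[
\|\nabla\psi(b_t+v)-\nabla\psi(b_t)\|_\infty\leq5/t\qquad\text{for }\|v\|_\infty\leq t/4.
\]
Let $t\to\infty$ through the powers of $5/4$. These bounds are summable, so $\nabla\psi(b_t)$ converges to some $\theta$. The Lorentzian function $f_0(x)=e^{-\theta\cdot x}f(x)$ then satisfies $\nabla\log f_0(b_t+v)\to0$, uniformly for bounded $v$. Consequently, for each $x\in D$,
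\[
\frac{K_{f_0}(x,2b_t)}{f_0(b_t)}=\frac{f_0(b_t+x/2)}{f_0(b_t)}\longrightarrow1.
\]
Given $\nu\in M_0(D)$, the numbers $\varepsilon_t=K_{f_0}(\nu,\delta_{2b_t})/K_{f_0}(a,2b_t)$ therefore tend to zero. The measure $\nu_t=\nu-\varepsilon_t\delta_a$ is orthogonal to $\delta_{2b_t}$, so $K_{f_0}(\nu_t,\nu_t)\leq0$ by \eqref{eq:orthogonal}. In the limit, $K_{f_0}(\nu,\nu)\leq0$. Thus $f_0$ is negative definite, which proves part 2.

On $\R^d$, the positive concave function $f_0$ must be constant. Together with part 1, this proves part 3.
\end{proof}

\begin{corollary}
\label{co:lipschitz}
An admissible function on $\R^d$ is affine if it is Lipschitz, and constant if it is bounded.
\end{corollary}

\begin{proof}
A non-constant exponential is neither Lipschitz nor bounded, and a bounded concave function on $\R^d$ is constant. If $\log\E e^{Z\cdot x}$ is Lipschitz, then $Z$ is bounded. Each coordinate of $Z$ is then distributed as a sum of $\ell$ independent terms with range $O(1/\ell)$, so its variance is $O(1/\ell)$. As $\ell$ is arbitrary, $Z$ is constant.
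\end{proof}

On $\R^d$, this rules out the minimum of several objectives, the Chebyshev distance to a target, and sigmoids. Smoothing does not help. The soft minimum $-\log(e^{-x_1}+e^{-x_2})$ is analytic, concave and strictly increasing on $\R^2$. It is also Lipschitz, so Corollary~\ref{co:gap} applies to it.

For positive payoffs and monotone preferences, admissibility reduces to a test on signs.

\begin{corollary}
\label{co:orthant}
Let $u$ be continuous on $(0,\infty)^d$, non-decreasing in each objective and bounded above by a polynomial. Then $u$ is admissible if and only if it is smooth and
\begin{equation}
\label{eq:signs}
(-1)^{|\alpha|-1}\,\partial^\alpha u\geq0\qquad\text{for every multi-index }\alpha\neq0.
\end{equation}
\end{corollary}

\begin{proof}
Let $u$ be admissible, and hence smooth. Suppose that $u-c=e^{\theta\cdot x}f_0$ as in part 2 of Theorem~\ref{th:explicit}. Along a ray in direction $e_j$, the positive concave function $f_0$ is non-decreasing and grows at most linearly. If $\theta_j>0$, then $u$ grows exponentially along the ray. If $\theta_j<0$, then the positive non-decreasing function $u-c$ tends to zero along it. Both are impossible, so $\theta=0$. Thus $u$ is negative definite in every case.

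By (R2) and (R3), $e^{-u/\ell}$ is a Laplace transform. It is non-increasing in each objective, so its measure is carried by $(-\infty,0]^d$. Hence $(-1)^{|\alpha|}\partial^\alpha e^{-u/\ell}\geq0$. For $\alpha\neq0$ we have $\ell\,\partial^\alpha e^{-u/\ell}\to-\partial^\alpha u$ as $\ell\to\infty$, which gives \eqref{eq:signs}.

Conversely, \eqref{eq:signs} and the chain rule give $(-1)^{|\alpha|}\partial^\alpha e^{-tu}\geq0$ for all $t>0$ and all $\alpha$. By (R5), (R3) and (R2), $u$ is negative definite.
\end{proof}

Thus $\sum_j\log x_j$, $\sum_j\sqrt{x_j}$ and $\log\sum_jx_j$ guarantee equilibria at every horizon. On the other hand, \eqref{eq:signs} requires $\partial_i\partial_ju\leq0$. Among the functions covered by the corollary, the guarantee is therefore lost as soon as two objectives are strict complements at a single point. This excludes $x_1x_2$ and $\sqrt{x_1x_2}$. Under SER, these two functions describe the same preferences as $\log x_1+\log x_2$. At a finite horizon $k\geq2$, only the last of the three guarantees an equilibrium.

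\section{Related Work}
\label{sec:related}
Games with vectorial payoffs go back to Blackwell \cite{blackwell} and to Shapley and Rigby \cite{shapley}. The distinction between ESR and SER is due to Roijers et al.\ \cite{roijers}, and R\u{a}dulescu et al.\ \cite{radulescu} show that equilibria can fail to exist under SER. The closest work to ours is that of R\"opke et al.\ \cite{ropke}, whose existence theorem is the case of Theorem~\ref{th:existence} in which all horizons are infinite. Later work relates MONFGs to continuous games \cite{bridging} and proves existence in Markov games with general utilities of occupancy measures \cite{gemp,barakat}. In these results, utility is applied to an expectation.

The finite-trials objective is studied for a single agent by Mutti et al.\ \cite{mutti}. Zamboni et al.\ \cite{zamboni} extend it to several agents and bound its distance from the infinite-trials objective for Lipschitz utilities. Mertens et al.\ \cite{mertens} also argue that the timescale on which utility is evaluated matters. Bounds on the distance between objectives yield approximate equilibria at large horizons. Corollary~\ref{co:gap} shows that exact equilibria may nevertheless be absent at all of them. We are not aware of an earlier characterisation of existence at any finite horizon above one.

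A player with horizon $k\geq2$ is in general not an expected utility maximiser over single plays. Crawford \cite{crawford} shows that quasiconcave preferences over lotteries guarantee equilibria, and that equilibria can fail to exist otherwise. Fiat and Papadimitriou \cite{fiat} study the complexity of the resulting existence problem. Non-existence also arises in games with imperfect recall, where players are likewise unable to correlate their own moves \cite{wichardt}. The case $k=2$ is an instance of quadratic utility \cite{chew}. The link between quasiconcavity and existence is therefore classical. What we add is the exact class of functions $u$, its independence of $k$, and counterexamples that need only two players and deterministic payoffs.

Some of our conditions appear in the theory of risk for other reasons. In one dimension, \eqref{eq:signs} is the mixed risk aversion of Caball\'e and Pomansky \cite{caballe}. Tsetlin and Winkler \cite{tsetlin} derive multi-attribute mixtures of exponentials from a preference for combining good with bad. For $u'>0$ and $q(\xi)=u'(a)\xi^2-u''(a)\xi$, the inequality $q(\partial)^2u(a)\leq0$ reads $A''\geq AA'$, where $A=-u''/u'$. This is the local condition for proper risk aversion of Pratt and Zeckhauser \cite{pratt}. In that literature such conditions are assumptions about behaviour, whereas here they follow from the existence of equilibria.

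\section{Conclusion and Future Work}
\label{sec:conclusion}
We studied MONFGs in which utility is derived from the average payoff of finitely many independent plays. For non-constant continuous utility functions, we characterised when a Nash equilibrium is guaranteed. A single play imposes no condition, while every finite horizon above one imposes the same condition, admissibility. It implies real analyticity and excludes the usual functions for balancing objectives, such as the minimum and the geometric mean.

Our results concern exact equilibria in strategies that are executed independently. If players may instead randomise over whole sequences of actions, finite horizons give a finite game and Nash's theorem applies. Two questions remain open. The first is how little correlation between plays suffices to restore existence for all concave utility functions. The second arises because our counterexamples use a number of actions that depends on the utility function. It would be interesting to characterise the utility functions that guarantee an equilibrium when the number of actions is fixed.

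\end{document}
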